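# Causal Effect Identification with Unknown Context-specific Independence Relations of Control Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) relations can identify causal effects that the causal graph alone does not. Existing methods either receive these relations as side information or detect some of them by conditional independence tests. We determine exactly which effects are identifiable when the relations must be inferred from a generic observational distribution. The contexts are the values of observed roots, and the latent variables are roots of unrestricted cardinality. We give a polynomial-time graphical test for whether two sets of CSI relations impose the same equality constraints. From it we derive a necessary and sufficient condition for a relation between observed variables to be learnable, and a sound and complete identification algorithm whose inputs are the graph and the distribution. An effect can be identifiable although no CSI relation is learnable. It can also be non-identifiable although every set of relations that explains the data identifies it. Deciding identifiability is coNP-complete, already with one binary control variable.

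## 1 INTRODUCTION

When only the causal graph is known, causal effect identification has sound and complete algorithms (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). More effects become identifiable if some edges are known to vanish in particular contexts (Tikka et al., 2019). Such CSI relations (Boutilier et al., 1996) are recorded as *labels* on the edges (Pensar et al., 2015).

The most useful labels are often the hardest to justify, because they concern latent variables. Suppose that some hospitals assign a drug by clinical judgment and others by a rota. The second group provides a natural experiment, but the analyst may not know which hospitals belong to it.

Mokhtarian et al. (2022) proposed to learn the labels from the observational distribution when the contexts are values of observed roots, called *control variables*. Their test finds a vanishing edge between two observed variables if no inducing path remains between them. This leaves open what can be learned in general, and which effects can be identified as a result. We answer both questions.

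- We characterize when two label sets impose the same equality constraints, within and across contexts (Theorem 1). The test takes polynomial time and covers labels on latent edges.
- We show that a label between observed variables is learnable if and only if restoring that one edge changes a simple graphical object, the skeleton (Theorem 2).
- We give a necessary and sufficient graphical condition for an effect to be identifiable without being told the labels (Theorem 3), and a sound and complete algorithm (Algorithm 1). Learning labels first and identifying afterwards is incomplete, even with an optimal learner (Example 4).
- We prove that the condition is coNP-complete to decide, and polynomial when only edges between observed variables may vanish (Theorem 4).

The proofs expand the model to second order around the uniform distribution. The main step is an exchange lemma: a directed edge used by one explanation of the data can be added to any other explanation without losing a constraint.

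### 1.1 Related Work

Tikka et al. (2019), Chen and Darwiche (2025) and Stoltenberg et al. (2026) give sound identification methods for known CSI relations. With known labels of control variables, each context acts as a separate data source. Condition (i) of Theorem 3 is the usual c-factor criterion for that situation (Lee et al., 2019; Correa and Bareinboim, 2020; Kivva et al., 2022), and we do not claim it as new.

Jaber et al. (2019) identify effects from a Markov equivalence class in a single context. Peters et al. (2016) and Kocaoglu et al. (2019) learn structure from invariances of conditional distributions. Closest to our question is Teh (2026), who characterizes transportability over a learned equivalence class and lists the possible values of an effect. There, all domains share one DAG and nothing is latent. Here, the graph and the confounding vary with the context in an unknown way.

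Our tools come from the nested Markov model of a single graph (Richardson et al., 2023). The expansion at the uniform distribution is due to Evans (2018). Lemma 2 extends his theorem, and the parameterization of Evans and Richardson (2019), to several contexts. Our active sets are the sets that index his tangent space; see also Hu and Evans (2020). Saturation is a variant of the maximal arid projection of Shpitser et al. (2018). Relating equivalent graphs by single-edge changes follows Zhang and Spirtes (2005). Other equivalence problems with latent variables are studied by van Ommen (2024) and Ansanelli et al. (2025).

## 2 PRELIMINARIES

Let $\mathcal G$ be a DAG with observed variables $\mathbf N$ and latent variables $\mathbf U$. Latent variables are roots, with any number of children and arbitrary finite domains. The control variables $\mathcal C\subseteq\mathbf N$ are roots with given finite domains. A value $c\in D_{\mathcal C}$ is a *context*.

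The other observed variables are numbered $\mathbf O=\{1,\dots,n\}$ in a topological order. Variable $j$ has a finite domain $D_j$ with at least two values, and $c^j$ is the restriction of $c$ to the parents of $j$. A structural equation model (SEM) specifies independent laws for the control and latent variables, and a conditional law $p_j$ of each $j$ given its parents. We assume throughout that $P(\mathbf N)>0$.

Fix a set of *optional* edges of $\mathcal G$, none of which leaves a control variable. A *label set* $\mathcal L$ assigns a set $\mathcal L(c)$ of optional edges to each context. Whether an edge into $j$ lies in $\mathcal L(c)$ must depend only on $c^j$. An SEM is *compatible* with $\mathcal L$ if $p_j$ does not depend on $Y$ in context $c$ whenever $(Y,j)\in\mathcal L(c)$. This label is *observed* or *latent* according to $Y$.

The maximal-regular label sets of Mokhtarian et al. (2022) arise when the optional edges are all non-control edges into children of $\mathcal C$. Our examples use this choice.

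A label set gives each context a mixed graph $H_c$ on $\mathbf O$. Delete $\mathcal L(c)$ from $\mathcal G$, keep the directed edges within $\mathbf O$, and put $i\leftrightarrow j$ if $i$ and $j$ still have a common latent parent. We then call $i$ and $j$ *siblings*.

In every mixed graph below, $i\to j$ implies $i<j$. *Connected* always refers to bidirected edges, and the *districts* of $W$ are the connected components of the induced graph $H[W]$. The set $Pa(W)$ consists of the vertices with a child in $W$, and may meet $W$. We write $W+a$ and $W-a$ for adding and removing a vertex, and $\triangle$ for symmetric difference.

We scale the c-factors of Tian and Pearl (2002) as
$$q_c[W](x)=\mathbb E_{\mathbf U}\prod_{j\in W}|D_j|\,p_j(x_j\mid x_{Pa(j)},\mathbf U,c^j).$$
Thus $P_c:=q_c[\mathbf O]$ is the density of $P(\mathbf O\mid c)$ with respect to the uniform law. Let $P=(P_c)_c$, and let $\mathbf 1$ denote the tuple of uniform laws.

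## 3 IDENTIFIABILITY FROM $(\mathcal G,P)$

Let $\mathcal V(\mathcal L)$ be the Zariski closure of the set of tuples $P$ produced by SEMs compatible with $\mathcal L$. It is the set defined by all polynomial equalities that $\mathcal L$ implies.

**Definition 1.** Label sets are *equivalent*, written $\mathcal L\sim\mathcal L'$, if $\mathcal V(\mathcal L)=\mathcal V(\mathcal L')$. An SEM compatible with $\mathcal L$ is *faithful* to $\mathcal L$ if, for every label set $\mathcal L'$, $P\in\mathcal V(\mathcal L')$ implies $\mathcal V(\mathcal L)\subseteq\mathcal V(\mathcal L')$.

Without such an assumption nothing can be learned, since every SEM is compatible with the empty label set. By Lemma 2 below, faithfulness excludes only a proper algebraic subset of the irreducible set $\mathcal V(\mathcal L)$. If SEMs faithful to $\mathcal L$ and $\mathcal L'$ have the same $P$, then $\mathcal L\sim\mathcal L'$. Conversely, Lemma 2 shows that equivalent label sets produce exactly the same tuples near $\mathbf 1$.

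**Definition 2.** A label in $\mathcal L(c)$ is *learnable* if it lies in $\mathcal L'(c)$ for every $\mathcal L'\sim\mathcal L$.

**Definition 3 (ID from $(\mathcal G,P)$).** Let $\mathbf T,\mathbf S\subseteq\mathbf O$ be disjoint. The effect of $\mathbf T$ on $\mathbf S$ is *identifiable from $(\mathcal G,P)$ at $\mathcal L$* if the following holds for all domains $D_j$. Whenever $\mathcal M$ is faithful to $\mathcal L$, $\mathcal M'$ is faithful to some label set, and $P^{\mathcal M}(\mathbf N)=P^{\mathcal M'}(\mathbf N)$, we have $P^{\mathcal M}_{\mathbf t}(\mathbf s)=P^{\mathcal M'}_{\mathbf t}(\mathbf s)$ for all $\mathbf t,\mathbf s$.

**Example 1.** Let $\mathcal G$ be $C\to X\to Y$ with $X\leftarrow U\to Y$ and $\mathcal C=\{C\}$. If $(U,X)\in\mathcal L(0)$, then $P_x(y)=P(y\mid x,C=0)$. If no other context has this label, our results show that $\mathcal L$ is equivalent to the empty label set, so the data cannot justify the formula. If a second context has it, then $P(y\mid x,c)$ agrees in the two contexts, and the effect is identifiable from $(\mathcal G,P)$.

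This example also shows that the necessity part of Theorem 1 of Mokhtarian et al. (2022) fails. With known labels, the effect is identifiable even if the graph of another context does not identify it. Their argument needs uniform continuity of the identifying functional as context probabilities tend to zero. Similar examples appear in Tikka et al. (2019). We do not use that theorem.

**Problem description.** We are given $\mathcal G$ and the distribution $P(\mathbf N)$ of an SEM faithful to an unknown $\mathcal L$. The task is to decide whether the effect is identifiable from $(\mathcal G,P)$ at $\mathcal L$, and to compute it if so.

## 4 EQUIVALENT LABEL SETS

### 4.1 Supports

Fix a mixed graph $H$. A nonempty connected set $K$ *supports* $A$ if $K\triangle A\subseteq Pa(K)$. Equivalently, $K\setminus Pa(K)\subseteq A\subseteq K\cup Pa(K)$. A set is *active* if it has a support.

**Lemma 1.**

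- (R1) Every support of $A$ has the same largest element as $A$.
- (R2) If $K$ supports $A$, $K'$ supports $B$, and $K\cup K'$ is connected, then $K\cup K'$ supports $A\cup B$. Hence an active set $A$ has a largest support $R(A)$.
- (R3) If $K$ supports $A$ and $B\subseteq Pa(K)$, then $K$ supports $A\triangle B$. If $K=R(A)$, then $R(A\triangle B)=R(A)$.
- (R4) If $K$ supports $B\subseteq R(A)\cup Pa(R(A))$ and $K\cup R(A)$ is connected, then $K\subseteq R(A)$.

*Proof.* The largest element of $K\cup A$ is not in $Pa(K)$, which gives (R1). Claim (R2) follows from $(K\cup K')\triangle(A\cup B)\subseteq(K\triangle A)\cup(K'\triangle B)$. The first part of (R3) is immediate, and applying it twice gives the second. In (R4), $K\cup R(A)$ supports $A\cup B$ by (R2). Since $B\setminus A\subseteq Pa(R(A))$, it supports $A$ by (R3). ∎

We write $R(j)$ for $R(\{j\})$. The set $R(A)$ is found in polynomial time by *peeling*. Start with $W=\mathbf O$. Repeatedly delete a vertex of $W\setminus(A\cup Pa(W))$, or replace $W$ by its district containing $\max A$. Every support of $A$ stays inside $W$. When no step changes $W$, the set $A$ is active if and only if $A\subseteq W\cup Pa(W)$, and then $W=R(A)$.

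### 4.2 Systems and Their Coordinates

The proofs pass through families of graphs that do not come from label sets.

**Definition 4.** A *system* $\mathcal H$ consists of a finite set of contexts, a mixed graph $H_c$ for each, and an equivalence relation $\equiv_j$ on contexts for each $j$. If $c\equiv_j d$, then $j$ must have the same parents in $H_c$ and $H_d$.

- A set $W$ is *common* to $c,d$ if $c\equiv_j d$ for all $j\in W$ and $H_c[W]=H_d[W]$. The system is *proper* if the first condition always implies the second.
- A set $A$ is *shared* by $c,d$ if it is active in both, $R_c(A)=R_d(A)$, and this set is common to $c,d$.
- We write $\mathcal J\le\mathcal H$ if $J_c\subseteq H_c$ for all $c$, and sets common to two contexts in $\mathcal H$ are common to them in $\mathcal J$.

A label set defines a proper system $\mathcal H(\mathcal L)$, in which $c\equiv_j d$ means $c^j=d^j$. We use two facts about sharing.

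- (S1) If $B$ is shared by $c,d$, $A$ is active in $c$, and $R_c(A)\subseteq R_c(B)$, then $A$ is shared. In particular, $\{j\}$ is shared for each $j\in R_c(B)$.
- (S2) In a proper system, a set $A$ active in $c$ and $d$ is shared if $c\equiv_j d$ for all $j\in R_c(A)\cup R_d(A)$.

Both hold because a common set contains the same supports in both contexts. For (S1), note also that $R_d(A)\subseteq R_d(B)$ by (R4).

Means and inner products below refer to the uniform law. Let $\Lambda_A$ be the span of the products $\prod_{a\in A}f_a(x_a)$ in which each $f_a$ has mean zero. These spaces form an orthogonal decomposition of the functions of $x$.

For $K$ connected in $H_c$, let $\Theta_{K,c}$ be the span of the products $\prod_{j\in K}h_j(x_j,x_{Pa(j)})$ in which each $h_j$ has mean zero in $x_j$. This is a tensor product over the variables. Its factor at $a$ consists of all functions if $a\in Pa(K)$, of the mean-zero functions if $a\in K\setminus Pa(K)$, and of the constants otherwise. Hence
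$$\Theta_{K,c}=\bigoplus_{A:\ K\text{ supports }A}\Lambda_A .$$

A *parameter* $\theta$ chooses elements $\theta_{K,c}\in\Theta_{K,c}$, with $\theta_{K,c}=\theta_{K,d}$ whenever $K$ is common to $c,d$. Put
$$q_c[W]=\sum_{W'\subseteq W}\ \prod_{K\text{ district of }W'}\theta_{K,c},\qquad P_c=q_c[\mathbf O].\tag{1}$$
Let $\mathcal V(\mathcal H)$ be the Zariski closure of the resulting tuples $P$. It is irreducible, and parameters near $0$ already give a Zariski dense subset. Two identities follow directly from (1).

- (Q1) $q_c[W]$ is the product of $q_c[K]$ over the districts $K$ of $W$.
- (Q2) If $a\in W\setminus Pa(W)$, then averaging $q_c[W]$ over $x_a$ gives $q_c[W-a]$.

If $K$ supports $A$ in $H_c$, let $y_{K,c,A}$ be the $\Lambda_A$-component of $q_c[K]$. We identify $y_{K,c,A}$ with $y_{K,d,A}$ when $K$ is common to $c,d$. The coordinates of the form $y_{R_c(A),c,A}$ are called *visible*.

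**Lemma 2.**

(a) The map $\theta\mapsto y$ is a polynomial bijection with polynomial inverse, and fixes $0$. The tuple $P$ is a polynomial function $\Psi$ of the visible coordinates. If $P_c>0$, each $q_c[R_c(A)]$ is obtained from $P_c$ by averages, products and quotients. This gives a rational map $\rho$, regular at all positive tuples, that recovers the visible coordinates.

(b) A positive tuple $P$ lies in $\mathcal V(\mathcal H)$ if and only if $P=\Psi(\rho(P))$. Near $\mathbf 1$, $\mathcal V(\mathcal H)$ is a smooth manifold. Its tangent space at $\mathbf 1$ consists of the tuples whose $\Lambda_A$-components vanish where $A$ is inactive and agree where $A$ is shared. Thus $\mathcal V(\mathcal H)$ determines the active and shared sets.

(c) If $\mathcal J\le\mathcal H$, then $\mathcal V(\mathcal J)\subseteq\mathcal V(\mathcal H)$. Equality holds if sets active in $\mathcal H$ are active in $\mathcal J$, and sets shared in $\mathcal J$ are shared in $\mathcal H$, in the same contexts.

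(d) The c-factors of an SEM compatible with $\mathcal L$ have the form (1) for $\mathcal H(\mathcal L)$. Every parameter near $0$ arises in this way. Hence $\mathcal V(\mathcal L)=\mathcal V(\mathcal H(\mathcal L))$.

*Proof.* (a) The coordinate $y_{K,c,A}$ is the $\Lambda_A$-component of $\theta_{K,c}$ plus a polynomial, without constant term, in the $\theta_{K',c}$ with $K'\subsetneq K$. So the map is triangular.

We show by induction on $|W|$ that $q_c[W]$ is a polynomial in those $y_{K,c,B}$ for which $K$ is the largest support of $B$ inside $W$. If $W$ is disconnected, use (Q1) and (R1). If $W$ is connected, consider the $\Lambda_A$-component of $q_c[W]$. It is zero if $A\not\subseteq W\cup Pa(W)$, and it is $y_{W,c,A}$ if $W$ supports $A$.

Otherwise there is $a\in W\setminus(A\cup Pa(W))$, and by (Q2) the component equals that of $q_c[W-a]$. A set $B$ with a support in $W-a$ does not contain $a$, so none of its supports in $W$ contains $a$. This completes the induction, and $W=\mathbf O$ gives $\Psi$.

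To compute $q_c[R_c(A)]$, follow the peeling. A deletion is (Q2). The passage from $W$ to a district $K$ is the formula of Tian and Pearl (2002),
$$q_c[K]=\prod_{j\in K}q_c[W_{\le j}]\big/q_c[W_{<j}].$$
It follows from (Q1), and its terms are obtained from $q_c[W]$ by (Q2). All these operations preserve positivity.

(b) The identity $P=\Psi(\rho(P))$ holds on a Zariski dense subset of $\mathcal V(\mathcal H)$. Clearing denominators extends it to all positive points of $\mathcal V(\mathcal H)$. The converse is clear. Since $\rho\circ\Psi$ is the identity near $0$, $\Psi$ parameterizes $\mathcal V(\mathcal H)$ smoothly near $\mathbf 1$.

The $\Lambda_A$-component of $q_c[W]$ has linear part
$$\sum_{K\subseteq W,\ K\text{ supports }A}(\Lambda_A\text{-component of }\theta_{K,c}).\tag{2}$$
This is zero for inactive $A$. For active $A$, it is the same for $W=\mathbf O$ and $W=R_c(A)$. Two contexts have the same visible coordinate for $A$ exactly when they share $A$. This gives the tangent space.

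(c) Given a parameter of $\mathcal J$, let $\theta_{K,c}$ be the product of its entries over the districts of $J_c[K]$. This is a parameter of $\mathcal H$ with the same $P$. Under the extra hypothesis, (b) shows that the two tangent spaces coincide. The manifolds then agree near $\mathbf 1$, and so do their Zariski closures.

(d) Put $\theta_{K,c}=\mathbb E_{\mathbf U}\prod_{j\in K}(|D_j|p_j-1)$. Distinct districts have disjoint latent parents, so expanding the product gives (1).

For the converse, consider each $K$ and each value of $(c^j)_{j\in K}$ under which $K$ is connected. Fix a spanning tree of $K$ and finitely many products $\prod_{j\in K}h_j$ spanning $\Theta_{K,c}$. Call each resulting choice of set, value and product an *atom* $\alpha$.

For each atom and each edge $e$ of its tree, place an independent uniform sign $\sigma_{\alpha,e}$ in a common latent parent of the ends of $e$. Define
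$$|D_j|p_j=1+\sum_\alpha\eta_{\alpha,j}\,h_{\alpha,j}\prod_{e\ni j}\sigma_{\alpha,e},$$
summing over the atoms that contain $j$ and match the current $c^j$. Here $\eta_{\alpha,j}$ is a variable $\eta_\alpha$ if $j$ is the largest vertex of $\alpha$, and a small constant $\varepsilon>0$ otherwise. For small $\eta$ this is a positive compatible SEM.

In the expansion of $\theta_{K,c}$, a term survives averaging over the signs only if it partitions $K$ into whole atoms. A single atom contributes $\varepsilon^{|K|-1}\eta_\alpha\prod_jh_{\alpha,j}$, and all other terms have degree at least two in $\eta$. So $\eta\mapsto\theta$ has a surjective derivative at $0$, and its image contains a neighborhood of $0$. ∎

### 4.3 Skeletons

**Definition 5.** The *skeleton* of a system lists the active pairs $\{i,j\}$ of each context and the singletons shared by each two contexts.

The skeleton is computable in polynomial time, and $\mathcal V(\mathcal H)$ determines it. We show next that it detects every strict inclusion between comparable systems.

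The *saturation* $H^*$ of a graph $H$ has $i\to j$ if $i\in Pa(R(j))$. It has $i\leftrightarrow j$ if $\{i,j\}$ has a support containing both vertices. Clearly $H\subseteq H^*$, and $J\subseteq H$ implies $J^*\subseteq H^*$.

**Lemma 3.** (a) $H$ and $H^*$ have the same active sets and the same sets $R(A)$, and $H^{**}=H^*$. A pair is active if and only if it is adjacent in $H^*$.

(b) Suppose $J\subseteq H^*$ and every pair active in $H$ is active in $J$. Then every $A$ active in $H$ is active in $J$, and $R_H(A)\subseteq\bigcup_{b\in R_J(A)}R_H(b)$.

*Proof.* (a) Let $K$ support $A$ in $H^*$. Add to $K$ the sets $R_H(j)$ for $j\in K$, and $R_H(\{i,j\})$ for the bidirected edges of $H^*[K]$. The result $K'$ is connected in $H$. Its parents in $H$ include $K'\setminus K$ and all parents of $K$ in $H^*$. So $K'$ supports $A$ in $H$, which proves the first claim.

By (R4), $R(k)\subseteq R(j)$ for $k\in R(j)$. Hence $R(j)$ has the same parents in both graphs, and $H^{**}=H^*$. Finally, let $i<j$ form an active pair with $i\notin R(\{i,j\})$. Then $i\in Pa(R(\{i,j\}))$, and (R3) gives $i\to j$ in $H^*$. Adjacent pairs are clearly active.

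(b) By (a), we may assume that $J$ and $H$ are saturated. They then have the same adjacent pairs. Write $a\preceq b$ if $a\in R_H(b)$. This is a partial order by (R1) and (R4). Let $K=R_H(A)$, and let $K_0$ be its set of maximal elements.

If $a\preceq b$, every parent of $a$ is a parent of $b$ in $H$. Hence $Pa_H(K_0)=Pa_H(K)\supseteq K\setminus K_0$, and so $K_0\triangle A\subseteq Pa_H(K_0)$. Suppose $a\leftrightarrow b$, $a\preceq a_0$ and $b\preceq b_0$. Then $R_H(a_0)\cup R_H(b_0)$ supports $\{a_0,b_0\}$, so $a_0=b_0$ or $a_0\leftrightarrow b_0$. Thus $K_0$ is connected in $H$.

Two vertices joined by both kinds of edge are comparable. Therefore $H[K_0]$ has at most one edge per pair, and $J[K_0]=H[K_0]$. Each $a\in A\setminus K_0$ has a child in $K_0$ in $H$, so it has a child or a sibling in $K_0$ in $J$. Adding those with a sibling to $K_0$ gives a support of $A$ in $J$. Hence $K_0\subseteq R_J(A)$. ∎

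For a proper system $\mathcal H$, let $\mathcal H^*$ have the graphs $H_c^*$, with $c\equiv_j d$ when $c,d$ share $\{j\}$ in $\mathcal H$. This is a system, and $\mathcal H\le\mathcal H^*$. A set $A$ shared in $\mathcal H$ is also shared in $\mathcal H^*$. Indeed, the vertices of $R_c(A)$ are shared by (S1), and by (R4) the saturated edges within $R_c(A)$ are determined by supports inside it.

**Lemma 4.** Let $\mathcal H$ be proper and $\mathcal J\le\mathcal H^*$. Suppose that pairs active in $\mathcal H$ are active in $\mathcal J$, and singletons shared in $\mathcal J$ are shared in $\mathcal H$. Then $\mathcal V(\mathcal J)=\mathcal V(\mathcal H^*)=\mathcal V(\mathcal H)$.

*Proof.* We apply Lemma 2(c). Lemma 3(b) handles the active sets. Let $A$ be shared by $c,d$ in $\mathcal J$. By (S1), each vertex $b$ of its largest support in $\mathcal J$ is shared in $\mathcal J$, hence in $\mathcal H$. By Lemma 3(b), $c\equiv_j d$ holds in $\mathcal H$ at every vertex of the largest supports of $A$ in $H_c$ and $H_d$. By (S2), $A$ is shared in $\mathcal H$, and so in $\mathcal H^*$. This proves the first equality. The case $\mathcal J=\mathcal H$ gives the second. ∎

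### 4.4 The Equivalence Test

Let $\mathcal H,\mathcal H'$ be proper systems with the same skeleton. Write $c\approx_j d$ if $c,d$ share $\{j\}$. Define $\mathcal H\oplus\mathcal H'$ by adding the directed edges of $(H'_c)^*$ to each $H_c$ and using the relations $\approx_j$. It is again a proper system.

**Theorem 1.** Let $\mathcal H,\mathcal H'$ be proper systems on the same contexts. Then $\mathcal V(\mathcal H)=\mathcal V(\mathcal H')$ if and only if
$$\mathcal H,\qquad\mathcal H',\qquad\mathcal H\oplus\mathcal H',\qquad\mathcal H'\oplus\mathcal H$$
all have the same skeleton. In that case $\mathcal V(\mathcal H\oplus\mathcal H')=\mathcal V(\mathcal H)$. In particular, equivalence does not depend on the domains $D_j$.

The proof needs two lemmas. Fix a context $c$, and let $R=R_c$. Let $\mathcal F$ be either the family of sets active in $c$, or the family of sets active in $c$ and not shared with a fixed context $d$. The set $\mathcal V(\mathcal H)$ determines $\mathcal F$. By (S1),
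$$A\in\mathcal F,\quad B\text{ active},\quad R(A)\subseteq R(B)\quad\Longrightarrow\quad B\in\mathcal F.\tag{3}$$

**Lemma 5.** Let $\mathcal H$ be any system. Let $A\in\mathcal F$, let $K$ support $B$ in $H_c$, and suppose that $N=A\triangle B$ is nonempty and not in $\mathcal F$. Then whether $R(A)\cup K$ is connected depends only on $\mathcal V(\mathcal H)$, $c$, $A$ and $B$.

*Proof.* Choose functions $\phi_a(x_a)$ with mean zero and mean square one, and put $\chi_A=\prod_{a\in A}\phi_a$. If $N$ is inactive in $c$, let $\ell(P)=\langle P_c,\chi_N\rangle$. Otherwise $N$ is shared by $c,d$, and we let $\ell(P)=\langle P_c-P_d,\chi_N\rangle$.

The function $\ell$ vanishes on the tangent space at $\mathbf 1$. Its restriction to $\mathcal V(\mathcal H)$ therefore has a Hessian there that does not depend on the parameterization. Let $\xi$ be the tangent vector equal to $\chi_A$ in the contexts that share $A$ with $c$, and zero elsewhere. Define $\zeta$ from $B$ in the same way. We compute the Hessian at $(\xi,\zeta)$.

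If $N$ is inactive, put $g_c=\ell$. Otherwise put $g_e=\langle P_e-q_e[R_e(N)],\chi_N\rangle$ for $e\in\{c,d\}$, so that $\ell=g_c-g_d$. By Lemma 2(a), $g_e$ is a smooth function of $P_e$ on the model of the single graph $H_e$. By (2), its differential vanishes at the uniform law. Hence its Hessian involves only $(\xi_e,\zeta_e)$. Since $\xi_d=0$, the term $g_d$ contributes nothing.

For $g_c$, use the parameter with $s\chi_A$ at $R(A)$, $t\chi_B$ at $K$, and zero elsewhere, adding the two entries if $K=R(A)$. Let $\delta=0$ if $R(A)\cup K$ is connected, and $\delta=1$ otherwise. By (1),
$$P_c=1+s\chi_A+t\chi_B+\delta\,st\,\chi_A\chi_B .$$
If $N$ is active, then $R(A)\not\subseteq R(N)$ by (3), so $q_c[R(N)]$ does not involve $s$. As $\langle\chi_A\chi_B,\chi_N\rangle=1$, the Hessian at $(\xi,\zeta)$ equals $\delta$. ∎

**Lemma 6 (Exchange).** Let $\mathcal H,\mathcal H'$ be proper systems with $\mathcal V(\mathcal H)=\mathcal V(\mathcal H')$. Suppose that $i\to j$ is in $(H'_c)^*$ but not in $H_c^*$. If $i\notin N$, $N+i\in\mathcal F$, and $j\in R(N+i)$ in $H_c$, then $N\in\mathcal F$.

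*Proof.* Write $H=H_c^*$ and $H'=(H'_c)^*$, and use primes for objects in $H'$. These graphs have the same active sets and adjacent pairs, so $i\leftrightarrow j$ in $H$. By Lemma 4, we may use Lemma 5 to compare them.

Suppose $N\notin\mathcal F$. Put $K=R(N+i)$ and $M=(K\cup Pa(K))\setminus N$. Every $u\in M-i$ lies in $Pa(K)$. By (R3) and (3), if $N+u\notin\mathcal F$ we may replace $N$ by $N+u$ without changing $K$. So assume that $N+u\in\mathcal F$ for every $u\in M$.

Let $K_u=R(N+u)$ and $K'_u=R'(N+u)$. All these sets contain $v=\max K=\max N$. By (R4), $K_u\subseteq K_i=K$. For $a\in N\cup M$, and in either graph, write $a\rightsquigarrow b$ if
$$a\in M\text{ and }a\to b,\qquad\text{or}\qquad a\in N\text{ and }a\leftrightarrow b .$$

*Step 1. In both graphs, $u$ lies in $K_u$ and has no child there. Moreover, $a\rightsquigarrow b\in K_u$ implies $a\in K_u$.*

If $u\in Pa(K_u)$, then $R(N)=K_u$ by (R3), and $N\in\mathcal F$ by (3). This proves the first claim. For the second, apply (R4) to the support $\{a\}$ if $a\in N$, and to $K_a$ if $a\in M$. In the latter case we obtain $K_a\subseteq K_u$.

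*Step 2. For $u\in M$ and $k\in N$, the edge $u\to k$ is in both graphs or in neither.*

Suppose it is in $H'$ only; the other case is symmetric. Then $u\leftrightarrow k$ in $H$. By Step 1, $k$ is not in $K'_u$ and has no sibling there. Hence $k\in Pa'(K'_u)$. For $A=N+u-k$ we get $R'(A)=K'_u$ and $A\in\mathcal F$. In $H'$, the set $\{k\}$ supports $B=\{u,k\}$, and $R'(A)\cup\{k\}$ is disconnected.

In $H$, we have $v\in R(A)$, so $R(A)\subseteq K_u$ by (R4). Thus $u\notin Pa(R(A))$, which forces $u\in R(A)$. The set $\{u,k\}$ supports $B$, and $R(A)\cup\{u,k\}$ is connected. Since $A\triangle B=N$, this contradicts Lemma 5.

Applied to $i\to j$, Step 2 gives $j\in M$. Step 1 in $H'$ then gives
$$j\notin K'_i\cup Pa'(K'_i).\tag{4}$$

*Step 3. Let $Z=R(\{i,j\})$. If $a\in K\setminus Z$ and $a\rightsquigarrow b\in Z$ in $H$, then $a\rightsquigarrow j$ in $H$.*

We have $i,j\in Z$ and $\max Z=j$. The set $\{a,i,j\}$ is supported by $Z$ or by $Z+a$, so it is active. Let $Z'=R'(\{a,i,j\})$.

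Suppose $a<j$. Then $j\in Z'$, so $i\in Pa'(Z')$, and $\{a,j\}$ is active by (R3). Thus $a$ and $j$ are adjacent in $H$. If $a\rightsquigarrow j$ fails, then $a$ has both a child and a sibling in $Z$. Then $Z+a$ supports $\{i,j\}$, contradicting the maximality of $Z$.

Suppose $a>j$. Then $a\in N$ and $a\leftrightarrow b$. If $i\notin Pa'(Z')$, then $i\in Z'$, $j\notin Z'$ and $j\in Pa'(Z')$. In that case $Z'$ supports $\{a,i\}$, so $Z'\subseteq K'_i$ by (R4), contradicting (4). Hence $i\in Pa'(Z')$, and again $a$ and $j$ are adjacent.

It remains to exclude $j\to a$ in $H$. With this edge, $Z+a$ supports $\{a,i\}$, so $a$ and $i$ are adjacent. By Step 1, $i\to a$ is not in $H$. By Step 2, $H'$ therefore contains $i\leftrightarrow a$ and $j\to a$. Step 1 gives $a\in K'_i$, contradicting (4). So $a\leftrightarrow j$ in $H$, as required.

*Step 4. In $H$, every vertex of $K$ has a $\rightsquigarrow$-path to $i$ inside $K$.*

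From a vertex of $K\cap N$, follow a bidirected path in $K$ towards $i$ until it first meets $M$. From $u\in M-i$, move to a child $b\in K$, and continue in this way to a vertex $u'\in M$. By Step 1, $K_u\subseteq K_{u'}$ and $b\in K_{u'}\setminus K_u$. The sets grow strictly, so repeating this ends at $i$.

By Steps 1 and 3, $K_j\cup Z$ is closed under $\rightsquigarrow$-predecessors in $K$. It contains $i$, so it contains $K$ by Step 4. But $j\in M-i$ has a child in $K$, and has none in $K_j$ or $Z$. This is a contradiction. ∎

*Proof of Theorem 1.* *Sufficiency.* Let $J_c$ have the directed edges of $H_c^*$ and $(H'_c)^*$, and a bidirected edge on every other active pair. With the relations $\approx_j$, this is a system $\mathcal J$.

Each $J_c$ is contained in the corresponding graph of $(\mathcal H\oplus\mathcal H')^*$. Its induced subgraphs are determined by the active pairs and by its parent sets, and the parents of $j$ are constant on $\approx_j$-classes. Hence $\mathcal J\le(\mathcal H\oplus\mathcal H')^*$. Lemma 4, applied to $\mathcal J$ and to $\mathcal H$, gives
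$$\mathcal V(\mathcal J)=\mathcal V(\mathcal H\oplus\mathcal H')=\mathcal V(\mathcal H).$$
By symmetry, $\mathcal V(\mathcal J)=\mathcal V(\mathcal H')$.

*Necessity.* By Lemma 2(b) and symmetry, it suffices to show $\mathcal V(\mathcal H\oplus\mathcal H')=\mathcal V(\mathcal H)$. First replace the relations of $\mathcal H$ by $\approx_j$. By (S1) no shared set is lost, so $\mathcal V$ is unchanged. Then add the new edges $i\to j$ one at a time, each in a whole $\approx_j$-class of contexts. We check that a step preserves $\mathcal V$, writing $\mathcal H$ for the system before the step.

Let $K$ support $N$ in context $c$ after the step. We claim that $N$ was active in $c$. We also claim that if $N$ was shared by $c,d$, then $c\approx_k d$ for all $k\in K$. Both claims are clear if $K$ is contained in a support of $N$ in $H_c^*$.

Otherwise $j\in K$, and $H^*_c$ contains $i\leftrightarrow j$ but not $i\to j$. Then $K\cup\{i\}$ supports $N\cup\{i\}$ in $H_c^*$, so $i\notin N$ and $j\in K\subseteq R_c(N+i)$. Lemma 6 for the first family shows that $N$ was active. For the second family, it shows that $N+i$ was shared if $N$ was. This proves both claims.

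By (S2), the step loses no shared set, and it creates no active set. Lemma 2(c) completes the proof. ∎

## 5 LEARNING LABELS FROM $P(\mathbf N)$

To *erase* a label $(i,j)\in\mathcal L(c)$ is to remove it from $\mathcal L(d)$ for every $d$ with $d^j=c^j$. Learnability is defined through the entire equivalence class, but for observed labels one comparison decides it.

**Theorem 2.** An observed label of $\mathcal L$ is learnable if and only if erasing it changes the skeleton. Erasing all unlearnable observed labels gives a label set $\mathcal L^\circ\sim\mathcal L$. The observed labels of $\mathcal L^\circ$ depend only on the equivalence class of $\mathcal L$.

*Proof.* Let $\mathcal L^-$ result from erasing the label. If the skeleton is unchanged, then $\mathcal L^-\sim\mathcal L$ by Lemma 4, so the label is not learnable. Conversely, suppose that some $\mathcal L'\sim\mathcal L$ lacks the label. Then
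$$\mathcal H(\mathcal L)\le\mathcal H(\mathcal L^-)\le\mathcal H(\mathcal L)\oplus\mathcal H(\mathcal L').$$
By Theorem 1 and Lemma 2(c), $\mathcal L^-\sim\mathcal L$, so the skeleton is unchanged. Repeating this within the class gives $\mathcal L^\circ\sim\mathcal L$. Its observed labels are those that belong to every member of the class. ∎

**Example 2.** Let $\mathcal G$ be $Z\to X\to Y\leftarrow C$ with $X\leftarrow U\to Y$ and one binary control $C$. Let $\mathcal L(0)=\{(X,Y)\}$ and $\mathcal L(1)=\{(U,Y)\}$. The variables $X$ and $Y$ are not d-separable in either context, so the test of Mokhtarian et al. (2022) finds no label. However, erasing $(X,Y)$ makes $\{Z,Y\}$ active, so this label is learnable. Theorem 1 shows that no other label set is equivalent to $\mathcal L$. The data therefore justify
$$P_x(y)=P(C=0)\,P(y\mid C=0)+P(C=1)\,P(y\mid x,C=1).$$

## 6 MAIN RESULT

Let $\mathcal E$ be the collection of label sets that are equivalent to $\mathcal L$ and have the same observed labels as $\mathcal L^\circ$. In each context, its members have the same directed edges. Let $W_c$ be the set of ancestors of $\mathbf S$, including $\mathbf S$, along these edges after deleting $\mathbf T$. In every SEM compatible with a member of $\mathcal E$,
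$$P_{\mathbf t}(\mathbf s)=\sum_c\frac{P(c)}{|D_{W_c}|}\sum_{x_{W_c\setminus\mathbf S}}q_c[W_c](x)\Big|_{x_{\mathbf T}=\mathbf t,\ x_{\mathbf S}=\mathbf s}.\tag{5}$$

Different members of $\mathcal E$ may give different formulas for $q_c[W_c]$. To compare them graphically, we treat the desired experiment as one more context.

For $\mathcal L'\in\mathcal E$, let $\mathcal H^c(\mathcal L')$ be $\mathcal H(\mathcal L')$ with an extra context $\dagger$. Its graph keeps the directed edges of $H_c$ into $W_c$ and the bidirected edges of $H_c$ within $W_c$. For $j\in W_c$ put $\dagger\equiv_j c$. For all other $j$, the context $\dagger$ forms its own class. This system is proper.

**Theorem 3.** The effect of $\mathbf T$ on $\mathbf S$ is identifiable from $(\mathcal G,P)$ at $\mathcal L$ if and only if the following hold for every $\mathcal L'\in\mathcal E$ and every context $c$.

1. **(i)** In $\mathcal H(\mathcal L')$, each district $K$ of $H_c[W_c]$ is common to $c$ and some context $d$ with $R_d(K)=K$.
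2. **(ii)** The systems $\mathcal H^c(\mathcal L')$ and $\mathcal H^c(\mathcal L^\circ)$ pass the test of Theorem 1.

If (i) always holds, then $P(\mathbf N)$ determines the effect up to at most $|\mathcal E|$ possibilities. If (i) ever fails, then some faithful distribution is consistent with a continuum of effects.

*Proof.* We first interpret the conditions. Under (i), (Q1) gives
$$q_c[W_c]=\prod_Kq_{d(K)}[K]=:F_{\mathcal L',c}(P),\tag{6}$$
where $d(K)$ is the context provided by (i). Each factor is computed from $P_{d(K)}$ by Lemma 2(a).

Suppose that (i) holds for $\mathcal L'$ and $\mathcal L^\circ$. We claim that (ii) holds if and only if $F_{\mathcal L',c}=F_{\mathcal L^\circ,c}$ at all positive points of $\mathcal V(\mathcal L)$. The parameters of $\mathcal H^c(\mathcal L')$ with $P>0$ produce exactly the tuples
$$(P,P_\dagger)=\Big(P,\ F_{\mathcal L',c}(P)\prod_{j\notin W_c}r_j(x_j)\Big),$$
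where $P\in\mathcal V(\mathcal L)$ is positive and each $r_j$ has mean one. So equal formulas give equal Zariski closures.

Conversely, $\prod r_j$ is the average of $P_\dagger$ over $x_{W_c}$. The identity expressing $P_\dagger$ as $F_{\mathcal L',c}(P)$ times this average extends to the closure wherever $P>0$. If the closures are equal, apply it to $(P,F_{\mathcal L^\circ,c}(P))$ to see that the formulas agree. Theorem 1 now gives the claim.

*Sufficiency.* Let $\mathcal M,\mathcal M'$ be as in Definition 3. Their label sets are equivalent. By Theorem 2, each SEM is compatible with a member of $\mathcal E$. Under (i), its effect is given by (5) and (6), which leaves at most $|\mathcal E|$ possibilities. Under (ii), these coincide.

*Necessity.* We proceed in three steps.

*Step 1. There are $\mathcal L_1,\mathcal L_2\in\mathcal E$ and compatible SEMs, with binary variables in $\mathbf O$, that have the same $P$ but different $q_c[W_c]$.*

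Suppose that (i) fails for $\mathcal L'$, $c$ and $K$. Then $y_{K,c,K}$ is not visible. Take $\mathcal L_1=\mathcal L_2=\mathcal L'$. Compare $y=0$ with a small $y$ whose only nonzero coordinate is $y_{K,c,K}$. Both come from SEMs by Lemma 2(d), and both give $P=\mathbf 1$. The first has $q_c[W_c]=1$, and the second has $q_c[W_c]=q_c[K]\ne1$.

Suppose instead that (i) always holds and (ii) fails. Then two formulas (6) differ on $\mathcal V(\mathcal L)$. Being rational, they differ at points arbitrarily close to $\mathbf 1$. By Lemma 2, such a point is produced by SEMs for both label sets.

*Step 2. The difference can be carried to $\mathbf S$.*

In both SEMs, append a string of bits $z_j$ to each $j\in W_c$. In contexts $d$ with $d^j=c^j$, the string $z_j$ copies $x_j$ and the strings $z_i$ of the parents $i\in W_c$ of $j$. Each bit is then flipped independently with probability $1/4$. In other contexts, $z_j$ is uniform.

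The two label sets have the same directed edges. Hence the enlarged SEMs are compatible and positive, and have the same $P$. In context $c$, the strings $z_{\mathbf S}$ contain a noisy copy of each $x_a$ with $a\in W_c$, and the noises for different $a$ are independent. This channel is invertible, so $P_{\mathbf t}(\mathbf S\mid c)$ determines $P_{\mathbf t}(x_{W_c}\mid c)$. Since $Pa(W_c)\subseteq W_c\cup\mathbf T$, the SEMs differ on $P_{\mathbf t}(\mathbf s\mid c)$ for some $\mathbf t,\mathbf s$.

*Step 3. The SEMs can be chosen faithful.*

Work with the enlarged domains. Let $v$ be the visible coordinates for $\mathcal L_1$, and give $\mathcal L_2$ the visible coordinates $\rho_2(\Psi_1(v))$. Let $w_1,w_2$ be the remaining coordinates of the two models. The difference of the two values of $P_{\mathbf t}(\mathbf s\mid c)$ is a rational function of $(v,w_1,w_2)$, regular wherever $\Psi_1(v)>0$. By Step 2, it is not identically zero.

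At almost every point near $0$, this difference is nonzero and $P=\Psi_1(v)$ satisfies the faithfulness condition. By Lemma 2(d), the point gives SEMs faithful to $\mathcal L_1$ and $\mathcal L_2$. The same $P$ is also produced by an SEM faithful to $\mathcal L$.

Give all three SEMs the same positive product law on $\mathcal C$, with $P(c)$ close enough to one. The first two then have different effects, so one of them disagrees with the third. Hence the effect is not identifiable. If (i) failed, then $\mathcal L_1=\mathcal L_2$, and moving $w_1$ to $w_2$ along a segment gives a continuum of effects. ∎

Theorem 3 leads to the following algorithm.

> **Algorithm 1:** Causal effect ID from $(\mathcal G,P)$
>
> **Input:** $\mathcal G$, $P(\mathbf N)$, $\mathbf T$, $\mathbf S$
>
> 1. Find all label sets for which $P=\Psi(\rho(P))$.
> 2. Among them, choose $\mathcal L$ with the least dimension of $\mathcal V(\mathcal L)$, using Lemma 2(b).
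> 3. Compute $\mathcal L^\circ$ by Theorem 2 and $\mathcal E$ by Theorem 1.
> 4. If (i) or (ii) fails for some $\mathcal L'\in\mathcal E$ and some $c$, return non-identifiable.
> 5. Return (5), with $q_c[W_c]=F_{\mathcal L^\circ,c}(P)$.

**Corollary 1.** For faithful distributions, Algorithm 1 is sound and complete.

*Proof.* Let $\mathcal L_0$ be the true label set. It passes line 1, and faithfulness gives $\mathcal V(\mathcal L_0)\subseteq\mathcal V(\mathcal L)$. Minimality of the dimension and irreducibility give $\mathcal L\sim\mathcal L_0$. The collection $\mathcal E$ and the conditions of Theorem 3 depend only on the equivalence class. ∎

The next two examples show that the whole class must be considered.

**Example 3 (Every explanation identifies the effect, but the data do not).** Let $C\to X$ with $C$ binary. For $k=1,2$, let $X\to Y_k$ and $X\leftarrow U_k\to Y_k$. Take $\mathcal L(0)=\{(U_1,X)\}$ and $\mathcal L(1)=\{(U_2,X)\}$.

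The pair $\{Y_1,Y_2\}$ is inactive in both contexts, so an equivalent label set needs a label in each context. Neither $\{Y_k\}$ is shared, so no label can occur in both. By Theorem 1, the class consists of $\mathcal L$ and the label set with the contexts exchanged. Both satisfy (i), but (ii) fails. The data show that $P_x(y_1)$ is $P(y_1\mid x,C=0)$ or $P(y_1\mid x,C=1)$, and do not show which.

**Example 4 (No label is learnable, but the effect is identifiable).** Let $C\to Z\to X\to M$ and $Z\to Y$, with $C$ binary. Let $U_1$, $U_2$ and $U_3$ have children $\{Z,X\}$, $\{Z,Y\}$ and $\{M,Y\}$, respectively. Take $\mathcal L(0)=\{(U_1,Z)\}$ and $\mathcal L(1)=\{(U_2,Z)\}$.

The argument of Example 3, applied to $\{X,Y\}$, shows that the class consists of $\mathcal L$ and its exchange. So no label is learnable. The graph alone does not identify $P_x(m,y)$, because without labels $R_d(\{Z,M,Y\})$ contains $X$ in both contexts. Yet both members of the class give
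$$P_x(m,y)=\sum_{c,z}P(c,z)\,P(m,y\mid c,z,x).$$

## 7 COMPLEXITY

Algorithm 1 enumerates label sets. We show that the problem stays hard even when a member of the true class is supplied. In this section, the input is $\mathcal G$, the sets $\mathbf T,\mathbf S$, and a label set $\mathcal L$ listed context by context.

**Theorem 4.** Deciding identifiability from $(\mathcal G,P)$ at $\mathcal L$ takes polynomial time if no latent edge is optional. In general it is coNP-complete, even for maximal-regular labels and one binary control variable.

*Proof.* By peeling, we can compute $\mathcal L^\circ$, test equivalence, and check (i) and (ii) in polynomial time. If no latent edge is optional, then $\mathcal E=\{\mathcal L^\circ\}$. In general, a pair $(\mathcal L',c)$ violating Theorem 3 certifies non-identifiability.

For hardness, we use the NP-completeness of satisfiability for formulas in which each clause has only positive or only negative literals (Gold, 1978). Take such a formula with nonempty clauses and variables $X_1,\dots,X_m$. Create vertices $X_0,\dots,X_m$, followed by the *sinks*: one vertex per clause, vertices $B_0,\dots,B_m$, and $Y$.

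Say that $X_i$ *serves* $B_i$ and the clauses in which it occurs. In addition, $X_0$ serves $Y$ and all negative clauses. Whenever $X_i$ serves a sink, add a directed edge to that sink and a separate latent parent of the two. Give the positive clauses one common latent parent, and the negative clauses another. Call two sinks *friends* if they are clauses of the same sign. Finally, make a binary control a parent of $Y$ and of every $X_i$. The query is $P_{x_0}(y)$.

Consider label sets without observed labels. Their skeletons are as follows.

- Two sinks form an active pair exactly when they are friends or have a common sibling $X_i$.
- A sink other than $Y$ is shared exactly when it has no sibling $X_i$ in either context.
- The rest of the skeleton does not depend on the labels.

Saturation adds no directed edge. By Theorem 1, two such label sets are therefore equivalent exactly when their skeletons agree.

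Choose $\mathcal L$ with latent labels only. In context 0, the only sibling of each $X_i$ is $B_i$. In context 1, the siblings of $X_0$ are the negative clauses, and those of each other $X_i$ are the positive clauses it serves. Then $\mathcal E$ consists of the label sets without observed labels that satisfy two conditions:

- (α) In each context, the siblings of each $X_i$ are pairwise friends.
- (β) Each sink other than $Y$ has a sibling $X_i$ in some context.

Under these conditions, each $X_i$ has a context in which its only sibling is $B_i$. Suppose that a member of $\mathcal E$ has $X_0\leftrightarrow Y$ in some context. Then $X_0$ is never a sibling of a clause. Each other $X_i$ is a sibling of clauses of at most one sign. Setting it to that sign satisfies the formula by (β).

Conversely, take a satisfying assignment. Keep context 0. In context 1, make $Y$ the only sibling of $X_0$, and make each other $X_i$ a sibling of the clauses it satisfies. This label set is in $\mathcal E$ and violates (i).

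If the formula is unsatisfiable, then $Y$ has no sibling in any member of $\mathcal E$, and every member gives $P_{x_0}(y)=\sum_cP(c)P(y\mid x_0,c)$. Hence the effect is identifiable exactly when the formula is unsatisfiable. ∎

## 8 CONCLUSION

We characterized what a generic observational distribution reveals about the CSI relations of control variables, and which causal effects it determines. Equivalence of label sets and learnability of observed labels have polynomial-time tests. Identification requires every equivalent explanation to give a formula and all these formulas to agree, and deciding this is coNP-complete.

The results concern exact distributions of discrete variables with latent roots, and the search in Algorithm 1 is exhaustive. A negative answer means that identification fails on a set of distributions of positive measure in the model, for suitable domains. At particular distributions, inequality constraints may still exclude some explanations. Latent variables with parents, and contexts that are not roots, are not covered.
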